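\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,float,times}
\floatstyle{boxed}
\restylefloat{figure}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{infthm}{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\MI}{\mathcal{I}}
\newcommand{\II}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Sharp Rates for Untrusted Recommendation Engines,\\ With and Without Interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many users does a recommender system need in order to cluster $N$ items, if each user rates $w$ of them and answers queries only under $\epsilon$-local differential privacy? Banerjee, Hegde and Massouli\'e proved that non-adaptive queries need $\Omega(N^2/w)$ users when $w=o(N^{1/3})$, and that $O(N^2\log N/(\epsilon^2w))$ users suffice under a separability condition. They asked whether that condition can be weakened, and whether adaptive queries help. We answer both questions, with bounds that are tight up to constants for $\epsilon\le1$ and $2\le w\le N/2$.

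For non-adaptive queries, every identifiable blockmodel has one of two sample-complexities: $\Theta(N^2\log N/(\epsilon^2w))$ if it is separable, and $\Theta(N^3\log N/(\epsilon^2w^2))$ otherwise. With adaptive queries, a new one-bit algorithm attains the first rate in every identifiable model, and no fully interactive protocol does better when ratings are noisy. In the noiseless two-cluster model, adaptivity saves a factor of exactly $\Theta(\min\{w,\log N\})$.

One of our tools applies to arbitrary statistical models: given $n$ unprivatized samples, the transcript of any interactive protocol with $U$ users carries at most $\epsilon^2U/n$ further nats about the parameter.
\end{abstract}

\section{Introduction}

A recommendation engine learns which items are alike by pooling the ratings of many people. If those people do not trust the engine, each must randomize her answers before sending them. Local differential privacy (local-DP) makes this requirement precise \cite{Warner,KLNRS}. It is costly for recommendation, because there are many items and the engine does not even know which few of them a user has rated.

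Banerjee, Hegde and Massouli\'e \cite{BHM} quantified this cost in a bipartite stochastic blockmodel with $N$ items and $w$ ratings per user. Their main result is that non-adaptive clustering needs $\Omega(N^2/w^2)$ users when $w=o(N)$, and $\Omega(N^2/w)$ users when $w=o(N^{1/3})$. Their MaxSense algorithm uses $O(N^2\log N/(\epsilon^2w))$ users. Besides the gaps between these bounds, they left two questions open.
\begin{enumerate}[nosep]
\item MaxSense needs a separability condition, which fails, for example, when two equally large groups of users have opposite tastes on two equally large genres. Can similar performance be had under a weaker condition?
\item For adaptive queries, their information-scarce lower bound is $\Omega(N\log N)$, for $w=1$. Does $\Omega(N^2/w)$ hold for general $w$, and can adaptivity beat MaxSense?
\end{enumerate}
This paper closes the gaps and settles both questions.

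\subsection{Our Results}

The task is to recover all item-clusters with probability at least $2/3$. The model parameters are fixed, and $0<\epsilon\le1$. Our only standing assumption on the rating probabilities is \emph{identifiability}: any two item-clusters are rated differently by some class of users. Section~\ref{sec:pre} gives the definitions.

Our first result determines the non-adaptive sample-complexity of every such model.

\begin{infthm}[Theorems \ref{thm:nalb}, \ref{thm:sine} and \ref{thm:cosine}]
For $2\le w\le N/2$, the number of users needed with non-adaptive queries is
\[
\Theta\Big(\frac{N^2\log N}{\epsilon^2w}\Big)\ \text{ if the model is separable,}\qquad
\Theta\Big(\frac{N^3\log N}{\epsilon^2w^2}\Big)\ \text{ if it is not.}
\]
\end{infthm}

The first rate, which also holds for $w=1$, raises the lower bound of \cite{BHM} by a factor $\epsilon^{-2}\log N$ and removes the restriction $w=o(N^{1/3})$. The second shows that separability is necessary: without it, every non-adaptive algorithm loses a factor $N/w$. Adaptive queries recover this whole factor.

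\begin{infthm}[Theorems \ref{thm:adlb} and \ref{thm:power}]
For $2\le w\le N$ and every identifiable model, the adaptive PowerSplit algorithm succeeds with $O(N^2\log N/(\epsilon^2w))$ users, each sending one bit. If the ratings are noisy, this is optimal among all fully interactive protocols.
\end{infthm}

For the two groups with opposite tastes and constant $w\ge2$, interaction thus lowers the complexity from $N^3\log N$ to $N^2\log N$. Our last result concerns the noiseless two-cluster model, in which \cite{BHM} prove their information-scarce lower bounds and pose the second question.

\begin{infthm}[Theorems \ref{thm:adlb} and \ref{thm:noiseless}]
For $1\le w\le N$, the adaptive sample-complexity of the noiseless model is
\[
\Theta\Big(\frac{N^2}{\epsilon^2w}+\frac{N^2\log N}{\epsilon^2w^2}\Big).
\]
The lower bound holds in every model.
\end{infthm}

So $\Omega(N^2/w)$ does survive adaptivity. Yet in this model adaptivity gains a factor $\min\{w,\log N\}$ over every non-adaptive algorithm when $w\le N/2$.

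\medskip\noindent\textbf{Techniques:}
Exact recovery requires $\log N$ nats of evidence about the average label. We bound the evidence that one user supplies about all labels together. For non-adaptive queries, interactions among $d$ labels are damped by $(w/N)^d$, and inseparability says that the term $d=1$ vanishes. For adaptive queries with noiseless ratings, the usual likelihood-ratio arguments are unavailable. We instead show the learner the raw data of about $N/2w$ additional users. This leaves half of the labels untouched, but makes the answer to any private query nearly predictable.

In all our algorithms a user reports a randomized sine or cosine of a random signed sum. The expectations of these sketches are known exactly. This lets PowerSplit amplify a signal of size $N^{-1/2}$ without a truncation bias or an extra logarithm.

\subsection{Related Work}

\noindent\textbf{Lower bounds under local-DP:}
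Duchi, Jordan and Wainwright \cite{DJW} established the $\epsilon^2$ contraction of divergences. Barnes, Chen and \"Ozg\"ur \cite{BCO} and Acharya et al.\ \cite{ACLST,ACST} obtained dimension-dependent bounds for interactive protocols from the orthogonality of scores or likelihood ratios. For $w=1$, the order $N^2/\epsilon^2$ already follows from their methods, and Theorem~\ref{thm:adlb}(b) uses their orthogonality argument. Fully interactive protocols are treated in \cite{DR,JMNR}, and recently by Liu, Chang and Hu \cite{LCH}, using the product form of the transcript law. Lemma~\ref{lem:kl} is a Kullback--Leibler version of this known device.

\smallskip\noindent\textbf{Several samples per user:}
The closest later result that we know is by Acharya, Liu and Sun \cite{ALS}; see also \cite{KBY}. For $\epsilon<1$, they find the risk $\Theta(\sqrt{N^2/(wU\epsilon^2)})$ for learning an $N$-ary distribution from $U$ users holding $w$ i.i.d.\ samples each. This is the scale $N^2/(\epsilon^2w)$ that appears here. Their result does not address exact recovery, noiseless ratings, or the dependence that a hidden user-class creates among ratings. These three features produce the distinct rates above.

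\smallskip\noindent\textbf{The value of interaction:}
Interaction is known to give an exponential gain for masked parities \cite{KLNRS}, a polynomial gain for quadratic functionals \cite{BRS}, and a logarithmic gain for sparse means \cite{ACST2}. We know of no earlier separation for the present problem.

\smallskip\noindent\textbf{Private recovery of discrete structure:}
Support recovery under local-DP is studied in \cite{BDS}. Work on private community detection, such as \cite{Seif,KZ}, protects the edges or nodes of a single graph and does not consider the number of sparse raters needed.

\smallskip\noindent\textbf{Sources of our methods:}
Our sketches combine random-direction privatization \cite{DJW} with random Fourier features \cite{RR}. CosineSense ends with the projection step of McSherry \cite{McS} and Vu \cite{Vu}. PowerSplit is a bounded, nonlinear relative of the noisy power method of Hardt and Price \cite{HP}. Lemma~\ref{lem:influence} adapts the variance-drop argument of \cite{MB}. Theorem~\ref{thm:ghost} was suggested by the pinning, or correlation-rounding, technique \cite{Mon,RT}.

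\section{Preliminaries}\label{sec:pre}

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. Constants $c,C>0$ and all asymptotic notation may depend on the model parameters, but not on $N$, $w$ or $\epsilon\in(0,1]$. We assume throughout that $N$ exceeds such a constant, and we write $\rho=w/N$.

\subsection{The Bipartite Stochastic Blockmodel}

A model consists of positive probability vectors $\alpha$ on $[K]$ and $\beta$ on $[L]$, with $L\ge2$, and a matrix $b\in[0,1]^{K\times L}$. We assume it is \emph{identifiable}, meaning that the columns of $b$ are distinct. Put $a_{k\ell}=2b_{k\ell}-1$.

The item labels $Z_1,\dots,Z_N$ are i.i.d.\ with law $\beta$. Given $Z=z$, users are i.i.d. A user draws a class $k\sim\alpha$ and, independently, a uniform $w$-subset $I$ of $[N]$. Her data is the vector $X\in\{0,\pm1\}^N$ that vanishes outside $I$ and whose entries $X_i$, $i\in I$, are independent signs with means $a_{kz_i}$. Let $\mu_z$ be the law of $X$. (Labels and users are drawn at random as in the lower bounds of \cite{BHM}; the upper bounds there fix the class sizes instead.)

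Let $N_\ell$ be the number of items with label $\ell$. Call $z$ \emph{typical} if $|N_\ell/N-\beta_\ell|\le N^{-1/4}$ for all $\ell$. Then $Z$ is typical with probability $1-o(1)$. Define
\[
\phi_\ell=(\sqrt{\alpha_k}\,a_{k\ell})_{k\in[K]},\qquad
v_k=\sum_\ell\beta_\ell a_{k\ell},\qquad
\omega_{d\ell}=\sum_k\alpha_kv_k^d\,a_{k\ell},
\]
with $0^0=1$. The vectors $\phi_\ell$ are distinct and have norm at most $1$. Given $z$, two distinct items rated by one user satisfy $\EE[X_iX_j\mid i,j\in I]=\ip{\phi_{z_i}}{\phi_{z_j}}$.

\begin{definition}
A pair $\ell\ne\ell'$ is \emph{separable} if $\omega_{d\ell}\ne\omega_{d\ell'}$ for some integer $0\le d<\min\{w,K\}$. The model is separable if every pair is. It is \emph{noisy} if some column of $b$ has all its entries in $(0,1)$. \emph{The noiseless model} has $K=1$, $L=2$, $\beta=(\frac12,\frac12)$ and $b=(0,1)$.
\end{definition}

Suppose $w\ge K$. Since Vandermonde matrices with distinct nodes are invertible, a pair is inseparable exactly when $\sum_{j:v_j=v_k}\alpha_j(b_{j\ell}-b_{j\ell'})=0$ for all $k$. So for $w\ge K$, separability is the condition given for MaxSense in \cite{BHM}. It also follows, for every $w$, that
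\begin{equation}\label{eq:insep}
\ell,\ell'\text{ inseparable}\quad\Longrightarrow\quad\omega_{d\ell}=\omega_{d\ell'}\ \text{ for all }0\le d<w.
\end{equation}
For example, uniform $\alpha,\beta$ and $b=\big(\begin{smallmatrix}0.9&0.1\\0.1&0.9\end{smallmatrix}\big)$ give a noisy model that is inseparable for every $w$.

\subsection{Local Differential Privacy}

In a \emph{fully interactive} protocol, $U$ users publish a bounded number of messages from a countable set. The next speaker is determined by public randomness and the messages so far. Her message may also depend on her data and private randomness, and she may speak many times. The protocol satisfies \emph{$\epsilon$-local-DP} if, for each value of the public randomness, replacing one user's entire data changes the probability of any transcript by a factor at most $e^\epsilon$. It is \emph{non-adaptive} if each user sends one message, which does not depend on the other messages.

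A protocol is \emph{reliable} if it outputs the partition of $[N]$ induced by $Z$ with probability at least $2/3$. The sample-complexity is the least $U$ for which a reliable protocol exists. Protocols may depend on the model; ours use it only to set constants.

In lower bounds we fix the public randomness at a value for which the protocol is reliable. Giving distinct random labels to the output blocks then yields an estimate $\widehat Z$ with
\begin{equation}\label{eq:p0}
\PP[\widehat Z=Z]\ge p_0:=2/(3\,L!).
\end{equation}
Grouping the messages by speaker shows that the transcript $T$ satisfies $\PP[T=t\mid x_1,\dots,x_U]=\prod_uq_u(t,x_u)$. By privacy, a transcript that is possible for one input is possible for all, and we discard the others. Put $c_u(t)=\min_xq_u(t,x)$ and $\epsilon'=e^\epsilon-1\le2\epsilon$. Privacy then gives
\begin{equation}\label{eq:factor}
q_u(t,x)=c_u(t)\big(1+\epsilon'f_{u,t}(x)\big),\qquad 0\le f_{u,t}\le1.
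\end{equation}

Our algorithms use only randomized response. Let $\gamma=(e^\epsilon-1)/(e^\epsilon+1)\ge\epsilon/3$. To \emph{release} a number $x\in[-1,1]$, a user publishes a sign $S$ with mean $\gamma x$. Each outcome has probability between $(1-\gamma)/2$ and $(1+\gamma)/2$, and the ratio of these is $e^\epsilon$. Every user in our algorithms makes a single release, so \emph{all our algorithms satisfy $\epsilon$-local-DP}.

\subsection{Tools from Information Theory and Probability}

We write $D$ for Kullback--Leibler divergence, $\MI$ for mutual information, and $\mu f$ for the mean of $f$ under $\mu$. Data processing gives the following form of Fano's inequality: for any event $\mathcal E$,
\begin{equation}\label{eq:fano}
D(P\|Q)\ge P(\mathcal E)\log\frac1{Q(\mathcal E)}-\log2.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $H$ be uniform on $\{\pm1\}^N$, and let $S$ be a sign that may depend on $H$. Let $\bar\xi$ and $\bar Y$ be averages of $m$ independent copies of $\xi=SH$ and $Y=S(\Id-HH^\top)$. For an absolute constant $C$:
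\begin{enumerate}[nosep,label=(\roman*)]
\item each one-sided deviation of $\bar\xi_i$ from its mean by at least $x$ has probability at most $e^{-mx^2/2}$;
\item $\|\bar\xi-\EE\xi\|\le C\sqrt{N/m}$ with probability at least $1-2e^{-N}$;
\item if $m\ge N$, then $\|\bar Y-\EE Y\|\le C\sqrt{N/m}$ with probability at least $1-2e^{-N}$;
\item for fixed $i$ and a fixed unit vector $x$, $|((\bar Y-\EE Y)x)_i|\le C\sqrt{(\log N)/m}$ with probability at least $1-2N^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Hoeffding's inequality. For a unit vector $x$, the variables $|\ip\xi x|=|\ip Hx|$ and $|(Yx)_i|=|\sum_{j\ne i}H_jx_j|$ have bounded sub-Gaussian norm, and $|x^\top Yx|=|1-\ip Hx^2|$ has bounded sub-exponential norm. The sub-Gaussian Hoeffding inequality gives (iv). The same inequality and Bernstein's inequality give (ii) and (iii), after a union bound over a $\frac14$-net of the sphere of size at most $9^N$. See \cite[Chapters 2 and 4]{Ver} for these facts.
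\end{proof}

\section{Local-DP with Non-Adaptive Queries: Lower Bounds}\label{sec:nalb}

We begin with two lemmas that hold for all fully interactive protocols. Let $P_\mu$ be the law of the transcript when the users' data are i.i.d.\ with law $\mu$, and abbreviate $P_{\mu_z}$ to $P_z$.

\subsection{Divergence between Transcripts}

\begin{lemma}\label{lem:kl}
For any two data laws $\mu$ and $\nu$,
\[
D(P_\mu\|P_\nu)\le4\epsilon^2\sum_{u=1}^U\EE_{T\sim P_\mu}\big(\mu f_{u,T}-\nu f_{u,T}\big)^2.
\]
\end{lemma}

\begin{proof}
Let $r_u(t)=(1+\epsilon'\nu f_{u,t})/(1+\epsilon'\mu f_{u,t})$. By \eqref{eq:factor}, $P_\nu/P_\mu=\prod_ur_u$. Moreover, $r_uP_\mu$ is the transcript law when user $u$ is drawn from $\nu$ and all others from $\mu$. Hence $r_u$ has mean $1$ under $P_\mu$. Using $-\log r\le1/r-1$, we get
\[
D(P_\mu\|P_\nu)=\sum_u\EE[r_u-1-\log r_u]\le\sum_u\EE\frac{(r_u-1)^2}{r_u}
=\sum_u\EE\frac{\epsilon'^2(\mu f_{u,T}-\nu f_{u,T})^2}{(1+\epsilon'\mu f_{u,T})(1+\epsilon'\nu f_{u,T})}.
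\]
The denominators are at least $1$, and $\epsilon'\le2\epsilon$.
\end{proof}

Fix labels $\ell\ne\ell'$. Write $z^{i\to\ell}$ for $z$ with its $i$th entry set to $\ell$, and define
\[
\mathcal D=\sum_{i=1}^N\EE\,D\big(P_{Z^{i\to\ell}}\,\big\|\,P_{Z^{i\to\ell'}}\big),\qquad
\partial_ig(z)=g(z^{i\to\ell})-g(z^{i\to\ell'}).
\]

\begin{lemma}\label{lem:evidence}
Every reliable protocol has $\mathcal D\ge cN\log N$, for every pair $\ell\ne\ell'$.
\end{lemma}

\begin{proof}
Let $J$ be uniform on $[N]$ and independent of $(Z,\widehat Z)$. Let $Q$ and $Q'$ be the laws of $(J,Z_{-J},\widehat Z)$ given $Z_J=\ell$ and given $Z_J=\ell'$. The pair $(J,Z_{-J})$ has the same law under both, so $D(Q\|Q')\le\mathcal D/N$ by the chain rule and data processing.

Consider the event $\mathcal E=\{\widehat Z=Z^{J\to\ell}\}$. By \eqref{eq:p0},
\[
Q(\mathcal E)=\beta_\ell^{-1}\,\EE\big[\II\{\widehat Z=Z\}N_\ell/N\big]\ge p_0-o(1).
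\]
If $\mathcal E$ occurs and $Z_J=\ell'$, then $J$ is the unique coordinate at which $\widehat Z$ and $Z$ differ. Hence $Q'(\mathcal E)\le1/(\beta_{\ell'}N)$. Now apply \eqref{eq:fano}.
\end{proof}

\subsection{The Total Influence of the Labels on One Query}

\begin{lemma}\label{lem:influence}
Let $\rho\le1/2$, let $f$ take values in $[0,1]$, and put $g(z)=\mu_zf$. Then $\sum_i\EE(\partial_ig(Z))^2\le C\rho$. If the pair $\ell,\ell'$ is inseparable, the bound improves to $C\rho^2$.
\end{lemma}

\begin{proof}
We use the Hoeffding decomposition $F=\sum_{A\subseteq[N]}F^A$ of a function of the independent labels \cite[Section 8.3]{OD}. Its components are orthogonal, and $F^A$ depends only on the labels in $A$. If $F$ ignores a label in $A$, then $F^A=0$. Finally, $\EE\Var_{Z_i}F=\sum_{A\ni i}\EE(F^A)^2$.

We have $g=\EE_IF_I$, where $F_I(z)=\EE[f(X)\mid I,Z=z]$ lies in $[0,1]$ and depends only on the labels in $I$. Thus $g^A=\EE_I[\II\{A\subseteq I\}F_I^A]$. Since $\PP[A\subseteq I]\le\rho^{|A|}$, Cauchy--Schwarz gives
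\begin{equation}\label{eq:damp}
\EE(g^A)^2\le\rho^{|A|}\,\EE(F_I^A)^2,\qquad\text{where }\ \sum_A\EE(F_I^A)^2\le1.
\end{equation}
For $r\ge1$, let $g_r=\sum_{|A|\ge r}g^A$. Any $F$ satisfies $\beta_\ell\beta_{\ell'}(\partial_iF)^2\le\Var_{Z_i}F$, and $d\rho^d$ is non-increasing over integers $d\ge1$. Therefore
\[
\beta_\ell\beta_{\ell'}\sum_i\EE(\partial_ig_r)^2\le\sum_{|A|\ge r}|A|\,\EE(g^A)^2\le r\rho^r.
\]
As $\partial_ig=\partial_ig_1$, the first claim follows.

For the second claim it suffices to show that $\partial_ig=\partial_ig_2$. The difference is $\partial_ig^{\{i\}}=\EE[f(X)\mid Z_i=\ell]-\EE[f(X)\mid Z_i=\ell']$. The probability of a vector $x$ with $x_i=0$ does not depend on $Z_i$. If $x$ has support $I\ni i$, then averaging over the other labels gives
\[
\PP[X=x\mid Z_i=\ell]-\PP[X=x\mid Z_i=\ell']
=\frac{x_i}{2^w\binom Nw}\sum_k\alpha_k(a_{k\ell}-a_{k\ell'})\prod_{j\in I\setminus\{i\}}(1+v_kx_j).
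\]
The product is a polynomial in $v_k$ of degree $w-1$, so the sum vanishes by \eqref{eq:insep}.
\end{proof}

\subsection{Sample-Complexity for Non-Adaptive Learning}

\begin{theorem}\label{thm:nalb}
Let $1\le w\le N/2$. Every reliable non-adaptive $\epsilon$-local-DP protocol has $U\ge cN^2\log N/(\epsilon^2w)$. If the model is not separable, then $U\ge cN^3\log N/(\epsilon^2w^2)$.
\end{theorem}

\begin{proof}
In \eqref{eq:factor} we may take $q_u$ to be the probability of user $u$'s own message $s$. Then $c_u$ and $f_u$ depend only on $s$, and $\sum_sc_u(s)\le1$. Under any data law, the message $s$ has probability at most $e^\epsilon c_u(s)$. With $g_{u,s}(z)=\mu_zf_{u,s}$, Lemma~\ref{lem:kl} gives
\[
\mathcal D\le4e\,\epsilon^2\sum_u\sum_sc_u(s)\sum_i\EE\big(\partial_ig_{u,s}(Z)\big)^2.
\]
By Lemma~\ref{lem:influence}, this is at most $C\epsilon^2U\rho$ for any pair, and at most $C\epsilon^2U\rho^2$ for an inseparable pair. Compare with Lemma~\ref{lem:evidence}.
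\end{proof}

\section{Local-DP with Non-Adaptive Queries: SineSense and CosineSense}\label{sec:naalg}

We now match both bounds. Suppose a user has computed a vector $y\in\{0,\pm1\}^N$ with $|y|$ nonzero entries. She receives a frequency $\tau\in(0,1]$ and an independent, public, uniform vector $H\in\{\pm1\}^N$.
\begin{itemize}[nosep]
\item In a \emph{sine sketch} of $y$, she releases $\sin(\tau\ip Hy)$ as a sign $S$, and the engine records $\xi=SH$.
\item In a \emph{cosine sketch} of $y$, she releases $\cos(\tau\ip Hy)$, and the engine records $Y=S(\Id-HH^\top)$.
\end{itemize}
For a matrix $M$, let $M^\circ$ denote $M$ with its diagonal set to zero.

\begin{lemma}\label{lem:sketch}
$\EE[\xi\mid y]=\gamma\sin\tau\,(\cos\tau)^{|y|-1}\,y$ and $\EE[Y\mid y]=\gamma\sin^2\tau\,(\cos\tau)^{|y|-2}\,(yy^\top)^\circ$.
\end{lemma}

\begin{proof}
We have $\EE e^{\ii\tau H_jy_j}=\cos(\tau y_j)$ and $\EE[H_je^{\ii\tau H_jy_j}]=\ii y_j\sin\tau$. Multiply over the independent coordinates. Then take the imaginary part of $\EE[H_ie^{\ii\tau\ip Hy}]$, and the real part of $\EE[H_iH_je^{\ii\tau\ip Hy}]$ for $i\ne j$.
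\end{proof}

We repeatedly use $\tau/2\le\sin\tau\le\tau$ and $\cos\tau\ge e^{-\tau^2}$, valid for $\tau\in(0,1]$. To \emph{group points at scale $\Delta$} is to join points at distance below $\Delta/2$ and return the connected components. This recovers the clusters if each point is within $\Delta/5$ of a center for its cluster and the centers are at least $\Delta$ apart. Figure~\ref{fig:na} specifies the two algorithms.

\begin{figure}[ht]
\textbf{Setting:} Frequency $\tau=w^{-1/2}$. The quantities $m,\kappa_d,\kappa,\Delta$ are given in the proofs.

\smallskip\textbf{SineSense}

\textbf{Stage 1 (Sketches):} For each $0\le d<\min\{w,K\}$, take $m$ new users. Each picks a uniform $d$-subset $R$ of her rated set $I$, and sends a sine sketch of
\[
y_i=\II\{i\in I\setminus R\}\,X_i\prod_{j\in R}X_j.
\]
Let $\widehat\omega_{di}=\bar\xi_i/\kappa_d$ for this batch.

\textbf{Stage 2 (Clustering):} Group the vectors $(\widehat\omega_{di})_d$, $i\in[N]$, at scale $\Delta$.

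\smallskip\textbf{CosineSense}

\textbf{Stage 1 (Sketches):} Two batches of $m$ users send cosine sketches of $y=X$. Let $\widehat M$ and $\widehat M'$ be the two values of $\bar Y/\kappa$.

\textbf{Stage 2 (Clustering):} Let $\Pi$ project onto $L$ eigenvectors of $\widehat M$ whose eigenvalues are largest in absolute value. Group the rows of $\widehat M'\Pi$ at scale $\Delta\sqrt N$.
\caption{The non-adaptive algorithms}\label{fig:na}
\end{figure}

\begin{theorem}\label{thm:sine}
Let $1\le w\le N$, and let the model be separable. For every typical $z$, SineSense succeeds with probability $1-o(1)$ using $O(N^2\log N/(\epsilon^2w))$ users.
\end{theorem}

This is the MaxSense rate of \cite{BHM}. We include a proof to cover our sampling model and all $w$.

\begin{proof}
The event $i\in I\setminus R$ has probability $(w-d)/N$. Given this event, $R$ is a uniform $d$-subset of $[N]\setminus\{i\}$. As $z$ is typical and $d<K$, the mean of $\prod_{j\in R}a_{kz_j}$ is then $v_k^d+o(1)$. Lemma~\ref{lem:sketch} gives, uniformly in $i$,
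\[
\EE\xi_i=\kappa_d\big(\omega_{dz_i}+o(1)\big),\qquad
\kappa_d:=\gamma\sin\tau\,(\cos\tau)^{w-d-1}\,\frac{w-d}N\ge\frac{c\epsilon\sqrt w}N,
\]
where we used $w-d\ge w/K$. By separability, the $L$ vectors $(\omega_{d\ell})_d$ are at least some constant $\Delta>0$ apart. Take $m=\lceil CN^2\log N/(\epsilon^2w)\rceil$ with $C$ large. By Lemma~\ref{lem:conc}(i) and a union bound, with probability $1-o(1)$ every $(\widehat\omega_{di})_d$ is within $\Delta/5$ of $(\omega_{dz_i})_d$.
\end{proof}

\begin{theorem}\label{thm:cosine}
Let $2\le w\le N$. For every identifiable model and every typical $z$, CosineSense succeeds with probability $1-o(1)$ using $O(N^3\log N/(\epsilon^2w^2))$ users.
\end{theorem}

\begin{proof}
Let $M_{ij}=\ip{\phi_{z_i}}{\phi_{z_j}}$. This matrix has rank at most $L$, and items of one cluster have identical rows. For $\ell\ne\ell'$, the numbers $\ip{\phi_\ell-\phi_{\ell'}}{\phi_\ell}$ and $\ip{\phi_\ell-\phi_{\ell'}}{\phi_{\ell'}}$ differ by $\|\phi_\ell-\phi_{\ell'}\|^2>0$, so one of them is nonzero. Rows from different clusters are therefore at least $\Delta\sqrt N$ apart, for a constant $\Delta>0$.

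By Lemma~\ref{lem:sketch}, $\EE Y=\kappa M^\circ$, where
\[
\kappa:=\gamma\sin^2\tau\,(\cos\tau)^{w-2}\frac{w(w-1)}{N(N-1)},\qquad\frac{c\epsilon w}{N^2}\le\kappa\le\frac1N.
\]
Take $m=\lceil C_1\log N/(N\kappa^2)\rceil$ for a large constant $C_1$. This has the stated order, and $m\ge N$. Lemma~\ref{lem:conc}(iii) gives $\|\widehat M-M\|\le CN/\sqrt{C_1\log N}+1=o(N)$ with probability $1-o(1)$. On this event, we bound the rows of each term in
\[
\widehat M'\Pi-M=(\widehat M'-M^\circ)\Pi+(M^\circ-M)\Pi-M(\Id-\Pi).
\]

The second batch is independent of $\Pi$. Apply Lemma~\ref{lem:conc}(iv) to every $i$ and to an orthonormal basis of the range of $\Pi$. With probability $1-o(1)$, all rows of the first term have norm at most $C\sqrt{LN/C_1}$. The rows of the second term have norm at most $1$.

By Weyl's inequality, the $(L+1)$st singular value of $\widehat M$ is at most $\|\widehat M-M\|$. Hence $\|M(\Id-\Pi)\|\le2\|\widehat M-M\|=o(N)$. Each row of $M(\Id-\Pi)$ occurs at least $cN$ times, so its norm is $o(\sqrt N)$.

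For large $C_1$, every row of $\widehat M'\Pi$ is thus within $\Delta\sqrt N/5$ of the corresponding row of $M$.
\end{proof}

\section{Local-DP with Adaptive Queries: Lower Bounds}\label{sec:adlb}

Lemma~\ref{lem:influence} averages over $Z$ for a fixed query, so it does not apply once queries are correlated with $Z$. The following bound has no such limitation, and it uses nothing about the blockmodel.

\begin{theorem}\label{thm:ghost}
Let $Z$ be any finite-valued parameter, and let the users' data be i.i.d.\ with law $\mu_Z$ given $Z$. Let $X'=(X'_1,\dots,X'_n)$ be $n\ge1$ further independent samples from $\mu_Z$, unseen by the protocol. Every fully interactive $\epsilon$-local-DP protocol satisfies
\[
\MI(Z;T\mid X')\le\epsilon^2U/n.
\]
\end{theorem}

\begin{proof}
Let $\widehat\mu$ be the empirical law of $X'$. Given $(Z,X')$, the transcript has law $P_{\mu_Z}$, while $P_{\widehat\mu}$ depends on $X'$ alone. The variational bound on mutual information and Lemma~\ref{lem:kl} give
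\[
\MI(Z;T\mid X')\le\EE\,D(P_{\mu_Z}\|P_{\widehat\mu})\le4\epsilon^2\sum_u\EE\big(\mu_Zf_{u,T}-\widehat\mu f_{u,T}\big)^2.
\]
Given $(Z,T)$, the quantity $\widehat\mu f_{u,T}$ is an average of $n$ i.i.d.\ variables in $[0,1]$ with mean $\mu_Zf_{u,T}$. Each expectation in the sum is therefore at most $1/(4n)$.
\end{proof}

\begin{theorem}\label{thm:adlb}
Let $1\le w\le N$, and consider a reliable, fully interactive $\epsilon$-local-DP protocol.
\begin{enumerate}[nosep,label=(\alph*)]
\item In every model, $U\ge c\Big(\dfrac{N^2}{\epsilon^2w}+\dfrac{N^2\log N}{\epsilon^2w^2}\Big)$.
\item In every noisy model, $U\ge c\,\dfrac{N^2\log N}{\epsilon^2w}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $w\le N/2$, apply Theorem~\ref{thm:ghost} with $n=\lfloor N/(2w)\rfloor\ge N/(4w)$. If $w>N/2$, let $X'$ be empty; Lemma~\ref{lem:kl} with any fixed $\nu$ then gives $\MI(Z;T)\le4\epsilon^2U$. In both cases,
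\[
\MI(Z;\widehat Z\mid X')\le8\epsilon^2U\rho.
\]
At least $N/2$ items are unrated in $X'$, and given $X'$ their labels are still i.i.d.\ with law $\beta$. So a guess that is conditionally independent of $Z$ given $X'$ is correct with probability at most $(\max_\ell\beta_\ell)^{N/2}$. Apply \eqref{eq:fano} to the event $\{\widehat Z=Z\}$, comparing the law of $(X',Z,\widehat Z)$ with its conditionally independent version. By \eqref{eq:p0}, this gives $\MI(Z;\widehat Z\mid X')\ge cN$. Hence $U\ge cN/(\epsilon^2\rho)$.

Next, changing label $i$ affects a user only if $i\in I$. So $|\mu_{z^{i\to\ell}}f-\mu_{z^{i\to\ell'}}f|\le\rho$ whenever $0\le f\le1$, and Lemma~\ref{lem:kl} gives $\mathcal D\le4\epsilon^2UN\rho^2$. By Lemma~\ref{lem:evidence}, $U\ge c\log N/(\epsilon\rho)^2$. Averaging the two bounds proves (a).

(b) Choose $\ell$ with $|a_{k\ell}|<1$ for all $k$, and any $\ell'\ne\ell$. Fix $z$ and a function $0\le f\le1$, and put $g(z)=\mu_zf$. For a user $(k,I,X)$ drawn under $z$, and each $i$ with $z_i=\ell$, let
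\[
\psi_i=\II\{i\in I\}\frac{(a_{k\ell'}-a_{k\ell})X_i}{1+a_{k\ell}X_i}.
\]
The likelihood ratio of $(k,I,X)$ under $z^{i\to\ell'}$ against $z$ is $1+\psi_i$. Thus $\partial_ig(z)=-\EE[f(X)\psi_i]$. Given $(k,I)$, the $\psi_i$ are independent and centered, so they are orthogonal. Also $\EE\psi_i^2\le C\rho$. Bessel's inequality gives
\[
\sum_{i:z_i=\ell}(\partial_ig(z))^2\le C\rho\qquad\text{for all $z$ and all $f$.}
\]
Since this holds pointwise, we may apply it to $g_{u,T}(z)=\mu_zf_{u,T}$. By Lemma~\ref{lem:kl},
\[
\mathcal D=\frac1{\beta_\ell}\,\EE\sum_{i:Z_i=\ell}D(P_Z\|P_{Z^{i\to\ell'}})
\le\frac{4\epsilon^2}{\beta_\ell}\sum_u\EE\sum_{i:Z_i=\ell}\big(\partial_ig_{u,T}(Z)\big)^2\le C\epsilon^2U\rho.
\]
Lemma~\ref{lem:evidence} completes the proof.
\end{proof}

\section{Local-DP with Adaptive Queries: Algorithms}\label{sec:adalg}

\subsection{The Noiseless Model}

Here we identify labels with signs, so that $X_i=z_i$ for $i\in I$. A user who is shown an estimate $\widehat z$ knows exactly which of her items it gets wrong. She sketches only these errors. As they become rarer, she can use a higher frequency.

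\begin{theorem}\label{thm:noiseless}
In the noiseless model with $1\le w\le N$, an adaptive $\epsilon$-local-DP algorithm recovers any $z$ with probability at least $3/4$ using
$O\big(\frac{N^2}{\epsilon^2w}+\frac{N^2\log N}{\epsilon^2w^2}\big)$ users.
\end{theorem}

\begin{proof}
Define
\[
\delta_t=e^{1-2^t},\qquad\tau_t=(1+\delta_tw)^{-1/2},\qquad\kappa_t=\frac{\gamma\rho\tau_t}{2e},\qquad
m_t=\Big\lceil\frac8{\kappa_t^2}\log\frac2{\delta_{t+1}^2}\Big\rceil.
\]
Let $t^*$ be the first index with $\delta_{t^*}<1/N$. Start from any $\widehat z$. In round $t=0,\dots,t^*-1$, each of $m_t$ new users sends a sine sketch of $y_i=\II\{X_i=-\widehat z_i\}$ at frequency $\tau_t$. The engine then flips every $\widehat z_i$ with $\bar\xi_i>\kappa_t/2$.

Let $W_t$ be the set of wrong entries before round $t$. Suppose $|W_t|\le\delta_tN$, which holds for $t=0$. If $i\notin W_t$, then $\EE\xi_i=0$. If $i\in W_t$, then
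\[
\EE\big[|y|-1\bigm|i\in I\big]=\frac{(w-1)(|W_t|-1)}{N-1}\le\delta_tw.
\]
Lemma~\ref{lem:sketch} and Jensen's inequality then give $\EE\xi_i\ge\gamma\rho(\tau_t/2)e^{-\tau_t^2\delta_tw}\ge\kappa_t$.

By Lemma~\ref{lem:conc}(i), each item lies in $W_{t+1}$ with probability at most $e^{-m_t\kappa_t^2/8}\le\delta_{t+1}^2/2$. By Markov's inequality, $|W_{t+1}|>\delta_{t+1}N$ with probability at most $\delta_{t+1}/2$. These probabilities sum to less than $1/4$, and if no round fails then $W_{t^*}$ is empty. Since $2^{t^*}=O(\log N)$ and $\sum_t2^t\delta_t<\infty$,
\[
\sum_{t<t^*}m_t\le\frac C{\epsilon^2\rho^2}\sum_{t<t^*}2^t(1+\delta_tw)=O\Big(\frac{\log N+w}{\epsilon^2\rho^2}\Big).\qedhere
\]
\end{proof}

\subsection{General Models: The PowerSplit Algorithm}

In an inseparable model, the information lies in the correlations between ratings. CosineSense estimates all $N^2$ of them at once. PowerSplit estimates only their product with one vector at a time. A random vector has correlation of order $N^{-1/2}$ with the clusters, and each round doubles this correlation using $O(N^2/(\epsilon^2w))$ users.

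Fix a typical $z$ and $w\ge2$. Let $A$ be a nonempty set of items, and let $h\in[-1,1]^A$ have average $\bar h$. Put $\tilde h_j=(h_j-\bar h)/2$ for $j\in A$, and $\tilde h_j=0$ otherwise. A user answers the \emph{query $(A,h)$} as follows. She picks $j\in I$ uniformly, draws a sign $\chi$ with mean $\tilde h_jX_j$, and sends a sine sketch of $y_i=\chi X_i\II\{i\ne j\}$ at frequency $\tau=w^{-1/2}$.

For the analysis, let $\bar\phi$ be the average of $\phi_{z_i}$ over $A$, and define
\[
s(h)=\frac1N\sum_{i\in A}h_i(\phi_{z_i}-\bar\phi)=\frac1N\sum_{i\in A}(h_i-\bar h)\phi_{z_i},\qquad
\Sigma=\frac1N\sum_{i\in A}(\phi_{z_i}-\bar\phi)(\phi_{z_i}-\bar\phi)^\top.
\]
We have $|y|=w-1$ and $\EE y_i=\frac{w-1}{N(N-1)}\sum_{j\ne i}\tilde h_j\ip{\phi_{z_i}}{\phi_{z_j}}$. By Lemma~\ref{lem:sketch}, for $i\in A$,
\begin{equation}\label{eq:query}
p_i:=\EE\xi_i=\kappa(\theta_i+r_i),\qquad\theta_i:=\ip{\phi_{z_i}}{s(h)},\qquad|r_i|\le2/N.
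\end{equation}
Here $r_i$ accounts for the missing term $j=i$, and from now on
\[
\kappa:=\gamma\sin\tau\,(\cos\tau)^{w-2}\frac{w-1}{2(N-1)},\qquad\frac{c\epsilon\sqrt w}N\le\kappa\le1.
\]

Suppose $A$ is the union of the clusters with labels in $\Lambda\subseteq[L]$. Then $s(h)$ lies in $V_\Lambda=\operatorname{span}\{\phi_\ell-\phi_{\ell'}:\ell,\ell'\in\Lambda\}$, and
\[
s^\top\Sigma s=\frac1{N|A|}\sum_{\ell,\ell'\in\Lambda,\ \ell<\ell'}N_\ell N_{\ell'}\ip{\phi_\ell-\phi_{\ell'}}s^2.
\]
Each $N_\ell$ is at least $\beta_\ell N/2$, and there are finitely many sets $\Lambda$. So a constant $\lambda\in(0,1]$, depending only on the model, satisfies
\begin{equation}\label{eq:lambda}
s^\top\Sigma s\ge\lambda\|s\|^2\qquad\text{for all }\Lambda\text{ and all }s\in V_\Lambda.
\end{equation}
The algorithm is given in Figure~\ref{fig:power}. Its parameters are
\[
\delta=\frac1{20L},\qquad B_0=\frac{30}{(\lambda\delta)^{3/2}},\qquad
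\eta=\frac{\sqrt\lambda}{32B_0},\qquad\zeta=\frac{\sqrt\lambda\,\eta}3,\qquad
m=\Big\lceil\frac{B_0^2}{\kappa^2}\Big\rceil,
\]
together with a large constant $C_2$.

\begin{figure}[ht]
\textbf{Setting:} Begin with the single cell $[N]$. Process any cell $A$ that is not yet final as below. Stop when all cells are final, or when $2L-1$ cells have been processed. Every batch consists of new users.

\textbf{Output:} The partition into cells.

\smallskip\textbf{Stage 1 (Random start):} Draw $h$ uniformly from $\{\pm1\}^A$.

\smallskip\textbf{Stage 2 (Amplification):} For $t=0,1,\dots,\lceil\log_2N\rceil$:
\begin{itemize}[nosep]
\item \emph{Test.} Ask $(A,h)$ of $\lceil C_2/\kappa^2\rceil$ users, and let $\widehat\theta=(\bar\xi_i/\kappa)_{i\in A}$. If $\|\widehat\theta\|\ge2\zeta\sqrt N$, the test passes; go to Stage 3.
\item \emph{Update.} Ask $(A,h)$ of $m$ users. Replace $h$ by $h'_i=\sin\big(m^{-1/2}\sum_{u=1}^m\xi_{ui}\big)$, $i\in A$.
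\end{itemize}
If no test passes, declare $A$ final and skip Stage 3.

\smallskip\textbf{Stage 3 (Splitting):} Ask $(A,h)$ of $\lceil C_2(\log N)/\kappa^2\rceil$ users. Sort the scores $\bar\xi_i/\kappa$, $i\in A$, and cut $A$ into two cells at the largest gap.
\caption{The PowerSplit Algorithm}\label{fig:power}
\end{figure}

\begin{theorem}\label{thm:power}
PowerSplit satisfies $\epsilon$-local-DP. For $2\le w\le N$, every identifiable model and every typical $z$, it succeeds with probability at least $3/4$ using $O(N^2\log N/(\epsilon^2w))$ users.
\end{theorem}

The proof relies on the following lemma, which is proved in Appendix~\ref{app:amp}.

\begin{lemma}\label{lem:amp}
Let $A$ be a union of clusters, and fix $h\in[-1,1]^A$ with $16/(\lambda N)\le\|s(h)\|\le\eta$. Then the update satisfies
\[
\PP\big[\|s(h')\|<2\|s(h)\|\big]\le\frac{512}{NB_0^2\lambda^2\|s(h)\|^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
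\emph{Privacy:} Each user makes one release.

\emph{Performance:} The number of users is $O(\kappa^{-2}\log N)$, as required. Suppose the cell $A$ is a union of clusters. We show that, except with probability $2\delta+o(1)$, it is declared final if it is a single cluster, and is split into two nonempty unions of clusters otherwise. If this happens for all $2L-1$ cells, the output is correct. The total failure probability is then at most $4L\delta+o(1)<1/4$.

\smallskip\noindent\textbf{Step 1: The tests.}
Take $C_2$ large. By \eqref{eq:query} and Lemma~\ref{lem:conc}(ii), with probability $1-o(1)$ every test has $\|\widehat\theta-\theta\|\le\zeta\sqrt N$, where $\theta=(\theta_i)_{i\in A}$. Write $s=s(h)$, and let $\bar\theta$ be the average of $\theta$. By \eqref{eq:lambda},
\begin{equation}\label{eq:theta}
\lambda\|s\|^2\le s^\top\Sigma s=\frac1N\sum_{i\in A}(\theta_i-\bar\theta)^2\le\frac{\|\theta\|^2}N\le\|s\|^2.
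\end{equation}
So an accurate test passes whenever $\|s\|\ge\eta$, and passes only if $\|s\|\ge\zeta$. If $A$ is a single cluster, then $s=0$ in every round, and $A$ is declared final. Assume from now on that $A$ contains at least two clusters.

\smallskip\noindent\textbf{Step 2: The start.}
Fix a unit vector $x\in V_\Lambda$. For the initial $h$, the variable $\sqrt N\ip{s(h)}x$ is a sum of independent centered terms bounded by $2/\sqrt N$. Its variance is $x^\top\Sigma x\ge\lambda$. The Berry--Esseen theorem gives
\[
\PP\big[\|s(h)\|<\delta\sqrt{\lambda/N}\big]\le\delta\sqrt{2/\pi}+O(N^{-1/2})\le\delta.
\]

\smallskip\noindent\textbf{Step 3: Growth.}
Let $s_t$ be the value of $s(h)$ at the start of round $t$. Suppose $2^t\delta\sqrt{\lambda/N}\le\|s_t\|\le\eta$. For large $N$, Lemma~\ref{lem:amp} applies. Given the past, the update in round $t$ fails to double the norm with probability at most $512/(4^tB_0^2\lambda^3\delta^2)$. The sum over $t\ge0$ is $\frac43\cdot\frac{512}{900}\,\delta<\delta$.

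Outside the failure events so far, $\|s_t\|\ge2^t\delta\sqrt{\lambda/N}$ in every round that is reached. This lower bound exceeds $\eta$ at $t=\lceil\log_2N\rceil$. Hence some test passes, and at that time $\|s\|\ge\zeta$.

\smallskip\noindent\textbf{Step 4: The split.}
By \eqref{eq:theta}, the numbers $\theta_i$ now span an interval of length at least $\sqrt\lambda\,\zeta$. They are constant on clusters, so two consecutive values differ by at least $\Delta=\sqrt\lambda\,\zeta/L$. For large $C_2$, Lemma~\ref{lem:conc}(i) and \eqref{eq:query} put every score within $\Delta/5$ of its $\theta_i$, with probability $1-o(1)$. The largest gap between scores is then at least $3\Delta/5$, whereas scores from one cluster differ by at most $2\Delta/5$. So the cut divides no cluster.
\end{proof}

Since the guarantee holds for each typical $z$, a majority vote over $O(\log(1/p))$ independent runs lowers the failure probability to any $p>0$.

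\section{Conclusion}

For $\epsilon\le1$ and $2\le w\le N/2$, we have determined the non-adaptive sample-complexity of every identifiable blockmodel, and the adaptive sample-complexity of every noisy model and of the noiseless model. Separability decides which of the two non-adaptive rates applies, and interaction makes it unnecessary.

Two cases remain open. If every column of $b$ contains a $0$ or a $1$, and the model is not the noiseless one, our adaptive bounds differ by a factor of order $\min\{w,\log N\}$. We have also not treated large $\epsilon$, where \cite{BHM} obtain a gain linear in $\epsilon$ by asking each user several queries.

\appendix
\section{Analysis of the PowerSplit Update}\label{app:amp}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Write $s=s(h)$, $s'=s(h')$, $\sigma=m^{-1/2}$ and $B=m\kappa\tan\sigma$. Since $\sigma\le\tan\sigma\le2\sigma$ and $B_0\le\kappa\sqrt m\le2B_0$, we have $B_0\le B\le4B_0$. The assumptions on $\|s\|$ therefore give
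\begin{equation}\label{eq:small}
|r_i|\le\lambda\|s\|/8,\qquad B\|s\|\le\sqrt\lambda/8.
\end{equation}

\smallskip\noindent\textbf{Step 1: The mean of $s'$.}
For fixed $i$, the $\xi_{ui}$ are i.i.d.\ signs with mean $p_i$. Put $x_i=mp_i\tan\sigma=B(\theta_i+r_i)$. Then
\[
\EE h_i'=\operatorname{Im}(\cos\sigma+\ii p_i\sin\sigma)^m=(\cos\sigma)^m\operatorname{Im}(1+\ii x_i/m)^m.
\]
By \eqref{eq:small}, $|x_i|\le2B\|s\|\le1/4$. The binomial expansion gives
\[
\big|\operatorname{Im}(1+\ii x_i/m)^m-x_i\big|\le\sinh|x_i|-|x_i|\le|x_i|^3\le8B^3\|s\|^3\le B\lambda\|s\|/8.
\]
Together with the bound on $r_i$, this shows that $\EE h'_i=(\cos\sigma)^m(B\theta_i+d_i)$, where $|d_i|\le B\lambda\|s\|/4$.

Now $\frac1N\sum_{i\in A}\theta_i(\phi_{z_i}-\bar\phi)=\Sigma s$, which has norm at least $\lambda\|s\|$ by \eqref{eq:lambda}. Also $\|\phi_{z_i}-\bar\phi\|\le2$ and $(\cos\sigma)^m\ge1-m\sigma^2/2=1/2$. Hence
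\begin{equation}\label{eq:mean}
\|\EE s'\|\ge\tfrac12\big(B\lambda\|s\|-\tfrac12B\lambda\|s\|\big)=\tfrac14B\lambda\|s\|.
\end{equation}

\smallskip\noindent\textbf{Step 2: The variance of $s'$.}
Let $i\ne j$. Since $S^2=1$, we have $\EE[\xi_i\xi_j]=\EE[H_iH_j]=0$. For signs $o,o'$, the identity $e^{\ii\sigma o\xi_i}=\cos\sigma+\ii o\xi_i\sin\sigma$ therefore gives
\[
\big|\EE e^{\ii\sigma(o\xi_i+o'\xi_j)}-\EE e^{\ii\sigma o\xi_i}\,\EE e^{\ii\sigma o'\xi_j}\big|=|p_ip_j|\sin^2\sigma.
\]
Both terms on the left have modulus at most $1$. Their $m$th powers thus differ by at most $m\sigma^2|p_ip_j|=|p_ip_j|$. Writing each sine as a difference of exponentials expresses $\Cov(h'_i,h'_j)$ as a sum of four such differences, with coefficients of modulus $1/4$. Hence $|\Cov(h'_i,h'_j)|\le|p_ip_j|$.

By Lemma~\ref{lem:sketch}, $|p_i|\le\tau\,\PP[i\in I]=\sqrt w/N\le N^{-1/2}$. As $\Var h'_i\le1$, we obtain
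\begin{equation}\label{eq:var}
\EE\|s'-\EE s'\|^2\le\frac4{N^2}\sum_{i,j\in A}|\Cov(h'_i,h'_j)|\le\frac8N.
\end{equation}

\smallskip\noindent\textbf{Step 3: Conclusion.}
We have $B\lambda\ge30$, so $2\|s\|\le B\lambda\|s\|/8$. By \eqref{eq:mean}, the event $\|s'\|<2\|s\|$ forces $\|s'-\EE s'\|\ge B\lambda\|s\|/8$. By \eqref{eq:var} and Chebyshev's inequality, this has probability at most $512/(NB^2\lambda^2\|s\|^2)$. Finally, $B\ge B_0$.
\end{proof}

\end{document}
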